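# A RANDOMLY RELAXED INEXACT NEWTON METHOD FOR HOLOMORPHIC SYSTEMS, AND SMALE'S 17TH PROBLEM FOR SPARSE SYSTEMS WITH COMPARABLE NEWTON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lužanin's global convergence theorem for relaxed inexact Newton methods needs a compact level set on which the Jacobian is nonsingular. For holomorphic systems in $\mathbb C^n$ we need nonsingularity only at the starting point. Our relaxation parameter is complex, with an explicit modulus and a random argument. With restarts, the residual is reduced by a factor $\varepsilon$ in an expected number of iterations polynomial in $n$, $\log(1/\varepsilon)$, and constants describing a slightly enlarged level set and the starting point. Compactness can be replaced by a plurisubharmonic bound.

As a consequence, every square Laurent system with $m$ terms, supports of diameter at most $d$ and positive mixed volume is solved to backward error $\varepsilon$ in expected time polynomial in $m$, $\log d$, $\log(1/\varepsilon)$ and a ratio $\rho$ of mixed volumes. This ratio equals 1 when the Newton polytopes coincide. For independent standard Gaussian coefficients, among others, a certified approximate zero is found in expected time polynomial in $m$, $\log d$ and $\rho$. Time is counted in exact arithmetic with $\exp$ and $\log$.

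*AMS Mathematics Subject Classification:* 65H10, 65H20, 65Y20, 14M25

*Key words and phrases:* Nonlinear system, Inexact Newton methods, Global convergence, Sparse polynomial system

## 1. Introduction

Let $D\subset\mathbb C^n$ be open, and let $F:D\to\mathbb C^n$ be holomorphic with Jacobian $\mathcal J$. We look for a solution of

$$F(x)=0. \tag{1.1}$$

A relaxed inexact Newton method produces iterates $x^{k+1}=x^k+t_ks^k$, where

$$\|A(\mathcal J(x^k)s^k+F(x^k))\|\le\eta_k\|AF(x^k)\| \tag{1.2}$$

and $A$ is nonsingular. The choice $A=I$ is due to Dembo, Eisenstat and Steihaug [6], and the affinely invariant choice $A=\mathcal J(x^k)^{-1}$ to Ypma [27].

Global convergence is usually obtained by backtracking [7]. For real systems and fixed $A$, Lužanin [17] obtained it with a formula for $t_k$, by comparing the iterates with the *Newton path*

$$F(p_x(t))=(1-t)F(x),\qquad p_x(0)=x. \tag{1.3}$$

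That theorem assumes that the level set of $\|AF\|$ is compact (A1), and that on this set $\mathcal J$ is nonsingular (A2) and satisfies a Lipschitz condition (A3). The paper ends by asking how to weaken these assumptions and how to estimate the constants in the formula. Later bounds, such as those of Polyak and Tremba [23], still depend on a uniform bound for $\|\mathcal J^{-1}\|$. The global methods of Hirsch and Smale [12] allow singular points, but come with no bound polynomial in $n$. For real Lipschitz maps exponentially many function values can be necessary even when a solution is guaranteed [11].

We prove three results.

**(I)** For holomorphic $F$ with $\mathcal J(x^0)$ nonsingular, A1 alone allows the residual to be reduced by a factor $\varepsilon$ in an expected number of iterations polynomial in $\log(1/\varepsilon)$. The bound is also polynomial in $n$, in two geometric constants of the level set, and in the logarithms of bounds for $F$ near that set and for $\mathcal J(x^0)^{-1}$ (Theorem 4). No bound for $\mathcal J^{-1}$ at any other point enters, and the zeros may be singular.

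The other results concern $n$ Laurent polynomials in $n$ variables, with $m$ terms in total. Suppose that their Newton polytopes $P_1,\dots,P_n$ have diameter at most $d$, where $d\ge2$, and mixed volume $V>0$. Let $V_{ij}$ be the mixed volume after $P_i$ is replaced by $P_j$, and put

$$\rho=\max_{i,j}V_{ij}/V. \tag{1.4}$$

If the polytopes coincide, then $\rho=1$.

**(II)** Every such system, scaled to have coefficients of modulus at most 1, is solved to backward error $\varepsilon$ in expected time polynomial in $m,\rho,\log d,\log(1/\varepsilon)$ (Theorem 7).

**(III)** For independent standard Gaussian coefficients, a point from which the Newton method certifiably converges quadratically is found in expected time polynomial in $m,\rho,\log d$. Much more general distributions are allowed (Theorem 8).

Time means the number of exact operations. These are arithmetic, comparisons, $\exp$, $\log$, and drawing a uniform point on the unit circle.

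Result (III) is a sparse form of Smale's 17th problem [25]. The dense problem was solved through the work of Beltrán and Pardo [1], Bürgisser and Cucker [3] and Lairez [14, 15]. Their bounds are polynomial in the number of *all* monomials of the given degrees. The structured theory in [4] requires unitarily invariant distributions, which prescribed supports do not in general admit. For sparse systems, polyhedral homotopies [13] and Malajovich's complexity theory [20] deal with all $V$ solutions, and $V$ can be exponential in the input size. The numbers $V_{ij}$ are relatives of the mixed area used in [20]. Paouris, Phillipson and Rojas [22] ask for faster algorithms when there are few terms, and treat real binomial systems. We know of no earlier bound like (II) or (III) for general $n$, even for equal supports.

Several ingredients are borrowed. Shub and Smale [24] used Taylor polynomials of (1.3) as steps in one variable. Sumi [26] used random complex relaxation for polynomials in one variable. Our iterates form a Hardy martingale in the sense of Garling [10], and Lemma 1 is a complex convexity inequality of the type studied in [5]. Our contribution is to show that every step, however short, raises the mean of a bounded potential, and to construct a substitute for A1 from Siu's inequality.

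Section 2 contains the method and the proof of (I). Section 3 applies it to sparse systems.

## 2. Global convergence of a randomly relaxed inexact Newton method

If $\mathcal J(x)$ is nonsingular, (1.3) has a unique local solution $p_x(t)=x+\sum_{j\ge1}s_j(x)t^j$. Its coefficients are holomorphic in $x$ and are computed from

$$\mathcal J(x)s_1=-F(x),\qquad \mathcal J(x)s_j=-[t^j]\,F\Big(x+\sum_{i<j}s_it^i\Big)\quad(j\ge2), \tag{2.1}$$

where $[t^j]$ extracts a Taylor coefficient. They do not change when $F$ is replaced by $AF$, so we absorb $A$ into $F$ and assume $\|F(x^0)\|=1$.

The method has one integer parameter $K$. Put $N=K^4$ and

$$\gamma(x)=\max_{2\le j\le N}\left(\frac{\|s_j(x)\|}{\|s_1(x)\|}\right)^{1/(j-1)},\qquad \omega(x)=\max\{K,\ \|s_1(x)\|,\ \gamma(x)\}.$$

**Algorithm 1:** Let $x^0$ and $K$ be given. For $k=0,1,\dots$

*Step 1:* Stop with success if

- (S) $\|F(x^k)\|\le e^{-K}$.

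Otherwise stop with failure if one of the following holds:

- (F1) $\|F(x^k)\|\ge e^{1/(2K)}$;
- (F2) $\|\operatorname{Re}(x^k-x^0)\|\ge K^4$;
- (F3) $|\det\mathcal J(x^k)|\le e^{-K^8}$;
- (F4) $k=K^{31}$.

*Step 2:* Draw $\zeta_k$ uniformly on the unit circle, independently of the past, and set

$$t_k=\frac{\zeta_k}{8\omega(x^k)},\qquad s^k=\sum_{j=1}^Ns_j(x^k)\,t_k^{\,j-1},\qquad x^{k+1}=x^k+t_ks^k.$$

Since $\|s_j\|\le\omega^{j-1}\|s_1\|$, we have $\|s^k-s_1(x^k)\|\le\frac17\|s_1(x^k)\|$. Thus $s^k$ satisfies Ypma's form of (1.2) with $\eta_k=1/7$. An iteration needs one Jacobian factorization, $N$ linear solves, and $N$ evaluations of $F$ on truncated power series.

**Preliminaries.** Vector norms are Euclidean and matrix norms are operator norms. The letter $\zeta$ under $\mathbf E$ denotes a uniform point of the unit circle, and $C,c_0$ denote positive absolute constants. We always assume $K\ge\max(n,K_*)$, where $K_*$ is a sufficiently large absolute constant.

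**Definition 1.** *For $\theta\ge0$, the **level set** $L_\theta$ is the path component of $x^0$ in $\{x\in D:\|F(x)\|\le e^\theta\|F(x^0)\|\}$.*

Assumption A1 says that $L_0$ is compact. We write $L=L_{1/K}$ and use the following assumptions.

**B1:** There is a plurisubharmonic function $v$ on $D$ with $v(x^0)=0$ and
$$v(x)+\|\operatorname{Re}(x-x^0)\|\le K\qquad(x\in L).$$

**B2:** If $x\in L$ and $\|y-x\|\le1$, then $y\in D$ and $\|F(y)\|\le e^{K+\|\operatorname{Re}(x-x^0)\|}$.

**B3:** $|\det\mathcal J(x^0)|\ge e^{-K}$.

The algorithm does not use $v$. If $L$ has diameter at most $K$, one can take $v=0$.

We call $x\in L$ *active* if it satisfies none of (S), (F1), (F2), (F3). By B3, $x^0$ is active. By B2,

$$\|F\|\le\mu:=e^{K+K^4}\quad\text{on the unit ball about every active point.} \tag{2.2}$$

**Lemma 1.** *Let $\Gamma$ be a vector-valued holomorphic function near the closed unit disc, with $\Gamma(0)\ne0$ and $\|\Gamma'(0)\|\ge b\|\Gamma(0)\|$, where $0\le b\le1$. Then for $0<\alpha\le1$,*

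$$\mathbf E\|\Gamma(\zeta)\|^\alpha\ge\Big(1+\frac{\alpha^2b^2}{16}\Big)\|\Gamma(0)\|^\alpha.$$

*Proof.* By considering $\Gamma(r\zeta)$ with $r\downarrow1$, we may assume that $\Gamma$ has no zero on the circle. Let $\phi$ be holomorphic in the disc with $\operatorname{Re}\phi=\log\|\Gamma\|$ on the circle, and put $G=e^{-\phi}\Gamma$. Parseval's identity for $G$ and for $e^{\alpha\phi/2}$ gives

$$\|G(0)\|^2+\|G'(0)\|^2\le1,\qquad \mathbf E\|\Gamma(\zeta)\|^\alpha\ge\frac{\|\Gamma(0)\|^\alpha}{\|G(0)\|^\alpha}\Big(1+\frac{\alpha^2|\phi'(0)|^2}{4}\Big).$$

Also $b\le|\phi'(0)|+\|G'(0)\|/\|G(0)\|$. If $|\phi'(0)|\ge b/2$, the claim follows. Otherwise $\|G(0)\|^{-\alpha}\ge(1+b^2/4)^{\alpha/2}\ge1+\alpha b^2/16$, and it follows again. □

**Lemma 2.** *Let $Q$ be a polynomial of degree $\nu$ in at most $m$ variables, with top homogeneous part $Q_\nu$. Let $\xi$ be uniform on the unit torus, and let $\|\cdot\|_\infty$ be the maximum modulus on that torus. Then*

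$$\mathbf E\log|Q(\xi)|\ge\log\|Q_\nu\|_\infty-m\nu.$$

*Proof.* Jensen's formula for $\zeta\mapsto Q(\zeta\xi)$ gives $\mathbf E\log|Q(\xi)|\ge\mathbf E\log|Q_\nu(\xi)|$. By Mahler's inequality [19], the sum of the moduli of the coefficients of $Q_\nu$ is at most $2^{m\nu}\exp\mathbf E\log|Q_\nu(\xi)|$. □

### 2.1 Convergence theorems

For active $x$ put

$$h_x(\zeta)=x+\sum_{j=1}^Ns_j(x)\Big(\frac{\zeta}{8\omega(x)}\Big)^j,$$

so that $x^{k+1}=h_{x^k}(\zeta_k)$. We first show that a step changes the residual almost exactly as the Newton path does. The step itself need not stay close to that path.

**Theorem 1.** *Assume B2, and let $x$ be active. For $|\zeta|\le1$ we have $\|h_x(\zeta)-x\|\le1/7$, $h_x(\zeta)\in L$, and*

$$\Big\|F(h_x(\zeta))-\Big(1-\frac{\zeta}{8\omega(x)}\Big)F(x)\Big\|\le e^{-K^3}\|F(x)\|. \tag{2.3}$$

*Proof.* From $\|s_j\|\le\omega^j$ we get $\|h_x(\zeta)-x\|\le1/7$ for $|\zeta|\le1$, and $\|h_x(\zeta)-x\|<1$ for $|\zeta|\le4$.

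The function inside the norm in (2.3) is therefore holomorphic and bounded by $3\mu$ for $|\zeta|\le4$. By (2.1) it vanishes to order at least $N+1$ at the origin. By the Schwarz lemma its norm for $|\zeta|\le1$ is at most

$$\mu4^{-N}\le e^{-K^3-K}\le e^{-K^3}\|F(x)\|.$$

Consequently $\|F(h_x(\zeta))\|\le e^{1/(2K)}\big(1+\frac1{8K}+e^{-K^3}\big)\le e^{1/K}$ on the closed unit disc. The image of the disc is path connected and contains $x$, so it lies in $L$. □

When $\omega(x)=\gamma(x)$, both the step and the change in the residual may be exponentially small. The next theorem shows that such a step still makes measurable progress. Put $\alpha=K^{-12}$ and

$$g=e^{-2K^5}\det\mathcal J,\qquad \Gamma_0=g^{2N},\qquad \Gamma_j=\tfrac12\,g^{2N}\,(s_1,s_j)\quad(1\le j<N),$$

$$\Psi=\sum_{j=0}^{N-1}\|\Gamma_j\|^\alpha .$$

Here $(s_1,s_j)$ is a vector in $\mathbb C^{2n}$.

**Theorem 2.** *Assume B2, and let $x$ be active. On the ball $\|y-x\|<1/2$ we have $|g|\le1$, and the $\Gamma_j$ extend holomorphically with $\|\Gamma_j\|\le1$. Moreover $\mathbf E\Psi(h_x(\zeta))\ge\Psi(x)$. If $\omega(x)=\gamma(x)$, then*

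$$\mathbf E\Psi(h_x(\zeta))\ge\Psi(x)+c_0K^{-24}. \tag{2.4}$$

*Proof.* **Upper estimates.** Let $\|y-x\|<1/2$. By (2.2) and Cauchy's estimates, $\|\mathcal J(y)\|\le2\mu$, and $\|F''\|\le64\mu$ within distance $1/4$ of $y$. Since $8(2\mu)^n\le e^{2K^5}$, we have $|g(y)|\le1$.

Suppose that $g(y)\neq0$. Put

$$\kappa=\frac{(2\mu)^{n-1}}{|\det\mathcal J(y)|}\ge\|\mathcal J(y)^{-1}\|,\qquad r=\frac1{128\kappa\mu}\le\frac1{64}.$$

For $|t|\le(16\kappa\mu)^{-2}$, consider the map

$$u\mapsto u-\mathcal J(y)^{-1}\big(F(y+u)-(1-t)F(y)\big).$$

It has Lipschitz constant at most $1/2$ on $\|u\|\le r$ and moves the origin by at most $r/2$. Its fixed point is holomorphic in $t$ and equals $p_y(t)-y$. Cauchy's estimate gives

$$\|s_j(y)\|\le(16\kappa\mu)^{2j}\le|g(y)|^{-2j}.$$

Hence $\|\Gamma_j\|\le1$ where $g\ne0$, and Riemann's extension theorem extends $\Gamma_j$ to the whole ball. Each $\|\Gamma_j\circ h_x\|^\alpha$ is subharmonic, so no term of $\Psi$ decreases in the mean.

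**Lower estimates.** As $x$ is active, $|g(x)|\ge e^{-K^8-2K^5}$ and $\|s_1(x)\|\ge e^{-K}/(2\mu)$. Thus

$$\|\Gamma_j(x)\|^\alpha\ge e^{-3}\qquad(0\le j<N). \tag{2.5}$$

**Progress.** Local uniqueness in (1.3) gives $p_{p_x(t)}(\tau)=p_x(t+(1-t)\tau)$. Therefore $s_j(p_x(t))=(1-t)^jp_x^{(j)}(t)/j!$. Differentiating at $t=0$, we obtain

$$s_j'(x)\,s_1(x)=(j+1)s_{j+1}(x)-js_j(x). \tag{2.6}$$

If $\omega=\gamma$, choose $1\le j<N$ with $\|s_{j+1}\|=\omega^j\|s_1\|$. Let $H=(s_1,s_j)\circ h_x$. We have $h_x'(0)=s_1/(8\omega)$ and $\|s_j\|\le\omega^{j-1}\|s_1\|$. So (2.6) and $\omega\ge1$ give

$$\|H'(0)\|\ge\tfrac18\,\omega^{j-1}\|s_1\|,\qquad \|H(0)\|\le\sqrt2\,\omega^{j-1}\|s_1\|.$$

Since $H=2(\Gamma_j/\Gamma_0)\circ h_x$ near the origin,

$$\frac1{12}\le\frac{\|H'(0)\|}{\|H(0)\|}\le\frac{\|(\Gamma_j\circ h_x)'(0)\|}{\|\Gamma_j(x)\|}+\frac{|(\Gamma_0\circ h_x)'(0)|}{|\Gamma_0(x)|}.$$

Lemma 1 thus applies with $b=1/24$ to at least one of $\Gamma_j\circ h_x$ and $\Gamma_0\circ h_x$. Together with (2.5), this proves (2.4). □

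### 2.2 Main Theorem

**Theorem 3.** *Let $\|F(x^0)\|=1$ and $K\ge\max(n,K_*)$, and assume B1–B3. Let $T$ be the index at which Algorithm 1 stops. Then*

*(i) the iterates are well defined and lie in $L$;*

*(ii) $\mathbf E\,T\le CK^{28}$;*

*(iii) the run succeeds with probability at least $1/(6K^2)$.*

*Proof.* Statement (i) follows from Theorem 1 by induction. Since $T\le K^{31}$, optional stopping applies to all the processes below.

Put $Y_k=\sum_{i<k}\log|1-t_i|$. From $\log|1-t|=-\operatorname{Re}\sum_jt^j/j$ we see that $Y_k$ is a martingale, and that $Y_{k+1}-Y_k$ has conditional variance at least $|t_k|^2/2$. By (2.3),

$$\big|Y_k-\log\|F(x^k)\|\big|\le3K^{31}e^{-K^3}\le\frac1{4K}\qquad(k\le T). \tag{2.7}$$

In particular $-K-1\le Y_k\le1$ for $k\le T$. Parseval's identity also gives

$$\mathbf E\|\operatorname{Re}(h_x(\zeta)-x^0)\|^2\ge\|\operatorname{Re}(x-x^0)\|^2+\frac{\|s_1(x)\|^2}{128\,\omega(x)^2}. \tag{2.8}$$

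To prove (ii), consider

$$\Phi_k=K^{-2}Y_k^2+K^{-8}\|\operatorname{Re}(x^k-x^0)\|^2+\Psi(x^k).$$

For $k\le T$ we have $0\le\Phi_k\le2K^4$, and each of the three terms is a submartingale. For $k<T$ there are three cases.

*Case I:* $\omega(x^k)=K$. The first term gains at least $K^{-4}/128$ in conditional mean.

*Case II:* $\omega(x^k)=\|s_1(x^k)\|$. By (2.8), the second term gains at least $K^{-8}/128$.

*Case III:* $\omega(x^k)=\gamma(x^k)$. By (2.4), the third term gains at least $c_0K^{-24}$.

Hence $c_0K^{-24}\,\mathbf E\,T\le2K^4$, which proves (ii).

For (iii) we estimate the probability that each failure condition holds at $k=T$.

Under (F1), estimate (2.7) gives $Y_T\ge1/(4K)$. Thus

$$0=\mathbf E\,Y_T\ge\frac{\mathbf P(\mathrm{F1})}{4K}-(K+1)\big(1-\mathbf P(\mathrm{F1})\big),$$

and so $1-\mathbf P(\mathrm{F1})\ge1/(5K^2)$.

Since $v\circ h_x$ is subharmonic, $v(x^k)$ is a submartingale. By B1,

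$$0\le\mathbf E\,v(x^T)\le K-\mathbf E\|\operatorname{Re}(x^T-x^0)\|.$$

Markov's inequality gives $\mathbf P(\mathrm{F2})\le K^{-3}$.

Likewise $\log|g(x^k)|$ is a nonpositive submartingale. By B3 it starts at a value at least $-3K^5$. Hence $\mathbf P(\mathrm{F3})\le3K^{-3}$.

Finally, (ii) gives $\mathbf P(\mathrm{F4})\le CK^{-3}$. The probability of success is therefore at least $1/(5K^2)-(C+4)K^{-3}\ge1/(6K^2)$. □

We now state the case of a bounded level set without normalization. The level sets are those of $AF$.

**Theorem 4.** *Let $F$ be holomorphic, let $A$ and $\mathcal J(x^0)$ be nonsingular, and let $F(x^0)\ne0$. Suppose that known constants $\theta,\ell,R>0$ and $M\ge3$ have the following properties:*

*(a) $L_\theta$ has diameter at most $R\ell$;*

*(b) the closed $\ell$-neighbourhood of $L_\theta$ lies in $D$, and $\|AF\|\le M\|AF(x^0)\|$ there;*

*(c) $\|(A\mathcal J(x^0))^{-1}\|\,\|AF(x^0)\|\le M\ell$.*

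*For $0<\varepsilon<1$ put*

$$K=\big\lceil\max\{K_*,\ R,\ 1/\theta,\ n\log M,\ \log(1/\varepsilon)\}\big\rceil .$$

*Apply Algorithm 1 to $u\mapsto AF(x^0+\ell u)/\|AF(x^0)\|$ from $u=0$, restarting after each failure. After an expected total of at most $CK^{30}$ iterations, this gives $x\in L_\theta$ with $\|AF(x)\|\le\varepsilon\|AF(x^0)\|$. Constants satisfying (a)–(c) exist whenever A1 holds.*

*Proof.* The rescaled map satisfies B1 with $v=0$, and (b), (c) give B2, B3. The bound follows from Theorem 3 and Wald's identity.

Now assume A1. The set $\{\|AF\|\le\|AF(x^0)\|\}$ is semianalytic, hence locally path connected [18], so $L_0$ is relatively open in it. For small $\ell$, the closed $2\ell$-neighbourhood of $L_0$ therefore lies in $D$ and meets this set only in $L_0$.

On the compact set of points at distance exactly $\ell$ from $L_0$, we then have $\|AF\|>e^\theta\|AF(x^0)\|$ for some $\theta>0$. Thus $L_\theta$ lies within distance $\ell$ of $L_0$, and finite $R,M$ exist. □

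**Example 1.** In the complex additive inverse eigenvalue problem [8], one seeks $x$ such that $B+\operatorname{diag}x$ has given eigenvalues $\lambda_1,\dots,\lambda_n$. Scale so that $\|B\|\le1$ and $|\lambda_j|\le1$. Let $f_j(x)$ be the difference between the $j$th elementary symmetric functions of the actual and the prescribed eigenvalues.

Take $A=\operatorname{diag}((2n)^{-j})$, and draw $x^0$ uniformly on the unit torus. Then $\|AF(x^0)\|\le2\sqrt n$. On $L_1$ the $j$th symmetric function has modulus at most $7\sqrt n(2n)^j$, so the eigenvalues have modulus at most $28n^{3/2}$. By the Bauer–Fike theorem and continuity, each $x_j$ lies within $2n$ of an eigenvalue. So we may take $\theta=\ell=1$ and $R=O(n^2)$.

The top homogeneous part of $\det\mathcal J$ is a Vandermonde determinant, and $\log|\det\mathcal J|$ is bounded above on the torus by a polynomial in $n$. Lemma 2 and Markov's inequality give a polynomial lower bound at $x^0$ with probability at least $1/2$. For such $x^0$, either $\|AF(x^0)\|\le\varepsilon$ already, or Theorem 4 reaches $\|AF\|\le\varepsilon$ in an expected number of iterations polynomial in $n$ and $\log(1/\varepsilon)$. No genericity of $B$ or of the $\lambda_j$ is needed.

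## 3. Applications and summary

Let $S_1,\dots,S_n\subset\mathbb Z^n$ be finite, with $m_i=|S_i|$, $m=\sum m_i$, and convex hulls $P_i$. Dividing by monomials, we may assume $0\in S_i$. In the variables $z$, where $w_j=e^{z_j}$, a Laurent system becomes

$$F_c=(f_1,\dots,f_n),\qquad f_i(z)=\sum_{a\in S_i}c_{ia}e^{a\cdot z}. \tag{3.1}$$

We keep the notation $d,V,\rho$ of Section 1 and assume $V>0$. Mixed volumes are normalized so that the following holds.

**Theorem 5** (Bernstein [2]). *For $c$ outside a proper algebraic subset of $\mathbb C^m$, the system $F_c$ has exactly $V$ zeros modulo $2\pi i\mathbb Z^n$, all nondegenerate.*

Nondegenerate zeros persist under perturbation, so no $F_c$ has more than $V$ of them. It also follows that the integer polynomial

$$\Delta(c)=\det\Big(\sum_{a\in S_i}c_{ia}\,a\Big)_{i=1}^n$$

is not identically zero, because the Jacobian determinant of $F_c$ at $z$ is $\Delta((c_{ia}e^{a\cdot z}))$.

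**Theorem 6** (Siu; see [16, Theorem 2.2.15]). *Let $H_1,H_2$ be nef divisors on a smooth irreducible projective variety of dimension $r$. If $(H_1^r)>r\,(H_1^{r-1}\cdot H_2)$, then $H_1-H_2$ is big. In particular, some positive multiple of it has a nonzero section.*

The level sets of (3.1) need not be bounded, even in their real parts. The next lemma supplies the function $v$ of B1. Put

$$W_0=\Big\{g\in\mathbb C^m:\sum_{a\in S_i}g_{ia}=0\text{ for all }i\Big\},\qquad \sigma(u)=\sum_{j=1}^n\max_{a\in S_j}a\cdot u,\qquad \lambda=\lceil mn\rho\rceil .$$

**Lemma 3.** *There are an integer $k\ge1$, a vector $b\in\mathbb Z^n$, and a nonzero homogeneous polynomial $Q$ of degree $\nu=kn\lambda$ on $W_0$, such that the function*

$$\psi(u)=\log\max\{|Q(g)|:\ g\in W_0,\ |g_{ia}|\le e^{a\cdot u}\text{ for all }i,a\}$$

*satisfies*

$$\psi(u)+b\cdot u+k\sigma(u)\le\psi(0)+\nu\log m\qquad(u\in\mathbb R^n). \tag{3.2}$$

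*Proof.* **Construction of $Q$.** Choose a smooth projective toric compactification $X$ of $(\mathbb C^*)^n$ on which all maps $w\mapsto[w^a]_{a\in S_i}$ extend to morphisms. Let $\mathcal L_i$ be the pullbacks of the hyperplane bundles. Their intersection numbers are the corresponding mixed volumes [9, §5.4].

Let $\Pi=\prod_i\mathbb P^{m_i-1}$ be the space of coefficients, of dimension $r=m-n$, and let $h_i$ be its hyperplane classes. The incidence variety $W\subset\Pi\times X$ of systems and their zeros is a bundle over $X$ with fibre $\prod_i\mathbb P^{m_i-2}$. So it is smooth and irreducible of dimension $r$, and its class is $\prod_i(h_i+\mathcal L_i)$.

The classes $h=\sum h_i$ and $\mathcal L=\sum\mathcal L_j$ are nef on $W$. Expanding the product, we get

$$(h^r)_W=\frac{r!\,V}{\prod_l(m_l-1)!},\qquad (h^{r-1}\cdot\mathcal L)_W=\frac{(r-1)!}{\prod_l(m_l-1)!}\sum_{i,j}(m_i-1)V_{ij}.$$

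Thus $r(h^{r-1}\cdot\mathcal L)_W/(h^r)_W\le(m-n)n\rho<\lambda$. By Theorem 6, $k(\lambda h-\mathcal L)$ has a nonzero section for some $k\ge1$.

The substitution $g_{ia}=c_{ia}w^a$ identifies the part of $W$ above the torus with $\prod_i\mathbb P^{m_i-2}\times(\mathbb C^*)^n$. Trivialize each $\mathcal L_j$ there by the monomial 1. The section becomes a finite sum $\sum_bw^bQ_b(g)$, where each $Q_b$ is a polynomial on $W_0$, homogeneous of degree $k\lambda$ in each group $g_i$.

As $W$ is compact, the section is bounded in the Fubini–Study metrics. With $u_j=\log|w_j|$ this gives

$$\Big|\sum_bw^bQ_b(g)\Big|\,e^{k\sigma(u)}\le\mathrm{const}\cdot\prod_i\big\|(g_{ia}e^{-a\cdot u})_{a\in S_i}\big\|^{k\lambda}.$$

Taking Fourier coefficients in $\arg w$, with $g$ and $u$ fixed, shows that every single term obeys the same bound. Choose $b$ with $Q=Q_b\ne0$. The left side of (3.2) is then bounded above on $\mathbb R^n$.

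**The explicit bound.** Fix $u$, and let $a_i^*$ maximize $a\cdot u$ on $S_i$. The $g_{ia}$ with $a\ne a_i^*$ are coordinates on $W_0$. Let $\chi(\tau)$ be the maximum of $\log|Q|$ on the polydisc $|g_{ia}|\le e^{\tau a\cdot u}$, $a\ne a_i^*$. By Hadamard's convexity theorem for polydiscs, $\chi$ is convex.

For $\tau\ge0$, points of this polydisc satisfy $|g_{ia_i^*}|\le me^{\tau a_i^*\cdot u}$. By homogeneity,

$$\psi(\tau u)\le\chi(\tau)\le\psi(\tau u)+\nu\log m.$$

The convex function $\chi(\tau)+\tau(b\cdot u+k\sigma(u))$ is therefore bounded above on $[0,\infty)$, and hence nonincreasing. Comparing $\tau=1$ with $\tau=0$ gives (3.2). □

The integer $k$ may be enormous. It cancels below, and $Q$ is never computed.

**Theorem 7.** *There is a randomized algorithm with the following property. Given supports with $V>0$, coefficients with $|c_{ia}|\le1$, and $0<\varepsilon\le1/2$, it returns $z\in\mathbb C^n$ and $\hat c\in\mathbb C^m$ such that*

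$$F_{\hat c}(z)=0,\qquad \max_{i,a}|\hat c_{ia}-c_{ia}|\le\varepsilon .$$

*Its expected time is bounded by a fixed polynomial in $m,\rho,\log d,\log(1/\varepsilon)$. It does not need to know $\rho$.*

*Proof.* Put $r=\varepsilon/2$. Since $\Delta\not\equiv0$, the exponents span $\mathbb R^n$. A Cholesky factorization gives a real matrix $U$ with

$$\sum_{i}\sum_{a\in S_i}|a\cdot Ux|^2=\|x\|^2,\qquad |\det U|\ge(md^2)^{-n/2}.$$

**One trial.** Draw $\xi$ uniformly on the unit torus of $\mathbb C^m$. Set $\tilde c=c+r\xi$ and $\varphi=\|F_{\tilde c}(0)\|\le2m$. If $\varphi\le r$, take $z=0$. Otherwise run Algorithm 1 on

$$F(x)=F_{\tilde c}(Ux)/\varphi,\qquad x^0=0,$$

and take $z=Ux$, where $x$ is the last iterate.

Accept $z$ if $\|F_{\tilde c}(z)\|\le r$. Subtracting $F_{\tilde c}(z)$ from the constant terms of $\tilde c$ then gives the required $\hat c$. We verify B1–B3 when $\varphi>r$.

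**The starting point.** Write $c'$ for the coefficients with $a\ne0$, and use these coordinates on $W_0$. Normalize $Q$ by $\|Q\|_\infty=1$, so that $\psi(0)\le0$. Put $E=4(m+1+\log(1/r))$.

We have $|Q(\tilde c')|\le2^\nu$, and Lemma 2 gives $\mathbf E\log|Q(\tilde c')|\ge-\nu(m+\log(1/r))$. By Markov's inequality, $\log|Q(\tilde c')|\ge-\nu E$ with probability at least $3/4$. The same argument applies to $\Delta/\|\Delta\|_\infty$, and $\|\Delta\|_\infty\ge1$. So with probability at least $1/2$,

$$\log|Q(\tilde c')|\ge-\nu E,\qquad \log|\Delta(\tilde c)|\ge-nE. \tag{3.3}$$

Assume (3.3). Then

$$|\det\mathcal J(0)|\ge e^{-nE}(2m)^{-n}(md^2)^{-n/2},\qquad \|F(y)\|\le\frac{2m}{r}\,e^{\|\operatorname{Re}y\|}.$$

These give B2 and B3 once $K$ exceeds a polynomial in $m,\log d,\log(1/\varepsilon)$.

**The function $v$.** Write $z=Ux$ and $u=\operatorname{Re}z$. Let $\bar a$ be the sum of the barycentres of the sets $S_j$. For each $j$, the maximum of $a\cdot u$ on $S_j$ exceeds its mean by at least $1/m_j$ times its range. Since $0\in S_j$, this gives

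$$\sigma(u)-\bar a\cdot u\ge\frac1m\max_{j}\max_{a\in S_j}|a\cdot u|\ge m^{-3/2}\|\operatorname{Re}x\|. \tag{3.4}$$

Define $g(z)\in W_0$ by $g_{ia}(z)=\tilde c_{ia}e^{a\cdot z}$ for $a\ne0$. Then $g_{i0}(z)$ is $\tilde c_{i0}$ minus the $i$th component of $F_{\tilde c}(z)$. For $x\in L$ it follows that $|g_{ia}(z)|\le8m\,e^{a\cdot u}$ for all $i,a$.

The function

$$v_0(x)=\frac1k\log|Q(g(z))|+\Big(\frac bk+\bar a\Big)\cdot u$$

is plurisubharmonic on $\mathbb C^n$. By (3.2) and (3.4),

$$v_0(x)\le n\lambda\log(8m^2)-m^{-3/2}\|\operatorname{Re}x\|\qquad(x\in L).$$

By (3.3), $v_0(0)\ge-n\lambda E$. Therefore $v=m^{3/2}(v_0-v_0(0))$ satisfies B1 whenever

$$K\ge m^{3/2}n\lambda\big(E+\log(8m^2)\big).$$

**Repetition.** We have found $K_0$, polynomial in $m,\rho,\log d,\log(1/\varepsilon)$, such that (3.3) implies B1–B3 for all $K\ge K_0$. Enlarge it so that $K_0\ge\max(n,K_*)$ and $2me^{-K_0}\le r$. By Theorem 3, a trial with $K\ge K_0$ is accepted with probability at least $1/(12K^2)$.

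For $K=2,4,8,\dots$ make $K^3$ independent trials, stopping at the first acceptance. By (F4) and (2.1), each trial takes time polynomial in $K$ and $m$, whether or not B1–B3 hold. A round with $K\ge K_0$ fails with probability at most $e^{-K/12}$. The expected total time is thus polynomial in $K_0$ and $m$. □

We turn to certified zeros. Put $\Xi=1+\sum|c_{ia}|$ and $q=3\Xi d^2$. Given $z$, choose *dominant* exponents $a_i^*$ maximizing $a\cdot\operatorname{Re}z$ on $S_i$. Let $\hat F$ have components $y\mapsto e^{-a_i^*\cdot y}f_i(y)$, and let $\hat J$ be its Jacobian. Then $\|\hat J(z)\|\le\Xi d$, and $\hat J$ is $q$-Lipschitz on $\|y-z\|\le1/d$.

We call $z$ a *certified approximate zero* if

$$q\,\|\hat J(z)^{-1}\|^2\,\|\hat F(z)\|\le\tfrac14. \tag{3.5}$$

In that case the first Newton correction has norm at most $1/(12d)$, and the Kantorovich number is at most $1/4$. By the Newton–Kantorovich theorem [21, 12.6.2], the Newton iterates $z_k$ for $\hat F$ from $z$ converge to a zero $z^*$ of $F_c$, with $\|z_k-z^*\|\le2^{-2^k}/d$.

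**Theorem 8.** *Let $V>0$. Let the $c_{ia}$ be independent complex random variables with $\mathbf E|c_{ia}|\le1$ and densities bounded by $\Lambda\ge2$. A randomized algorithm, given only the supports and $c$, finds a certified approximate zero of $F_c$. Its expected time, over the input and its own random choices, is bounded by a fixed polynomial in $m,\rho,\log d,\log\Lambda$.*

*Proof.* For $l=1,2,\dots$ apply Theorem 7 to $c/\Xi$ with $\varepsilon=e^{-l}$, until (3.5) holds. The $l$th call gives a zero $z$ of some $F_{\hat c}$ with $\sum|\hat c_{ia}-c_{ia}|\le m\Xi e^{-l}$.

Almost surely $F_c$ has $V$ zeros modulo periods, all nondegenerate. Let $\tau$ be the minimum of 1 and of $|\det\hat J(z^*)|$, over all zeros $z^*$ and all dominant choices at $z^*$.

**Estimate for $\tau$.** Fix $a_1^*,\dots,a_n^*$. Let $\Omega$ be the set of $z$ with $\operatorname{Im}z\in[0,2\pi)^n$ at which they are dominant. The $c_{ia_i^*}$ are the constant terms of $\hat F$ and do not occur in $\hat J$. Condition on the other coefficients. By the area formula, the expected number of zeros in $\Omega$ with $|\det\hat J|\le t$ is at most

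$$\Lambda^n\int_{\Omega\cap\{|\det\hat J|\le t\}}|\det\hat J|^2\le\Lambda^nt\int_\Omega|\det\hat J|.$$

With $b_i=a_i-a_i^*$, we have

$$\det\hat J(z)=\sum_{a_1\in S_1,\dots,a_n\in S_n}\det(b_1,\dots,b_n)\prod_ic_{ia_i}e^{b_i\cdot z}.$$

On $\Omega$ all the numbers $b_i\cdot\operatorname{Re}z$ are nonpositive. Taking them as integration variables shows that the modulus of each nonzero term has integral at most $(2\pi)^n\prod_i|c_{ia_i}|$. Take expectations and sum over all $a_i$ and $a_i^*$. This gives

$$\mathbf P(\tau\le t)\le(2\pi\Lambda m^2)^n\,t\qquad(0<t<1). \tag{3.6}$$

**Termination.** Put $G=\max\{3q,(\Xi d)^{n-1}/\tau\}$. Then $G\ge36$, and $\|\hat J(z^*)^{-1}\|\le G$ at every zero $z^*$. Suppose that $\sum|\hat c_{ia}-c_{ia}|<G^{-4}$.

Normalize $F_{\hat c}$ by exponents dominant at $z^*$, and consider $y\mapsto y-\hat J(z^*)^{-1}\hat F_{\hat c}(y)$ on the ball $\|y-z^*\|\le G^{-2}$. Its derivative has norm at most $1/3+G^{-2}\le1/2$, and it moves the centre by at most $G^{-3}$. So $F_{\hat c}$ has exactly one zero in this ball. That zero is nondegenerate and lies within $2G^{-3}$ of $z^*$.

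The case $\hat c=c$ shows that the zeros of $F_c$ are more than $G^{-2}$ apart. We have therefore found $V$ distinct nondegenerate zeros of $F_{\hat c}$ modulo periods, and there are no other nondegenerate ones.

Since $\Delta\not\equiv0$, an arbitrarily small change of $\hat c$ makes the computed point $z$ a nondegenerate zero. Hence $\|z-z^*\|\le2G^{-3}$ for some zero $z^*$ of $F_c$.

Now use exponents dominant at $z$. This multiplies the rows of $\hat J(z^*)$ by numbers of modulus at least 1, so still $\|\hat J(z^*)^{-1}\|\le G$. The Lipschitz bound gives $\|\hat J(z)^{-1}\|\le2G$. Also $\|\hat F(z)\|\le G^{-4}$. The left side of (3.5) is at most $4/(3G)<1/4$.

The algorithm thus stops no later than the call with index

$$l_0=1+\lceil\log(m\Xi G^4)\rceil\le C\big(n\log(m\Xi d)+\log(1/\tau)\big).$$

By (3.6) and $\mathbf E\,\Xi\le1+m$, every fixed moment of $l_0$ is polynomial in $m,\log d,\log\Lambda$. Summing the bounds of Theorem 7 over $l\le l_0$ finishes the proof. □

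Theorem 8 covers standard Gaussian coefficients. After scaling, it also covers an arbitrary system with coefficients of modulus at most 1 perturbed by Gaussian noise of size $\delta\le1$. The dependence on the noise is then polynomial in $\log(1/\delta)$.

**Example 2.** If a translate of $P_j$ lies in $\varrho P_i$ for all $i,j$, monotonicity of mixed volumes gives $\rho\le\varrho$. For equal polytopes, the time in Theorem 8 is therefore polynomial in the length of the sparse input, whatever the degree. If the equations are polynomials of degree at most $d_0$ whose supports contain $1,w_1,\dots,w_n$, then $\rho\le d_0$, whatever their other terms are.

On the other hand, take the supports $\{1,w_1\}$ and $\{1,w_{i-1}^2,w_i\}$ for $2\le i\le n$. Here $V=1$ and $V_{1n}=2^{n-1}$, so our bound is exponential.

In summary, for holomorphic systems the assumptions A2 and A3 of [17] reduce to a condition at the starting point, and $|t_k|$ is computed from the current iterate without a line search. Assumption A1 can be weakened to B1, which holds with constant probability for sparse systems of positive mixed volume after an exponentially small perturbation of their coefficients.

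The results have clear limits. The degrees of the polynomial bounds are large, and we have not tried to reduce them. Rounding errors are not analysed. The residual in (1.2) is the particular one prescribed by Step 2. Theorems 4 and 7 control the residual and the backward error, and do not bound the distance to a zero. The main questions left open are whether the dependence on $\rho$ can be made logarithmic, and whether the random arguments can be chosen deterministically.
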